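# G²RPO Beyond Mean Field: A Sharp Gain Threshold for Keeping Every Correct Reasoning Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

G²RPO counters diversity collapse in Group Relative Policy Optimization (GRPO) with an inverse-frequency bonus on correct reasoning modes. Its guarantee, convergence to the uniform distribution over those modes, was proved for a mean-field ODE with exact mode probabilities. We analyze the sampled algorithm, for every group size $G\ge3$, step size and initialization. Which modes can survive is decided by the gain $\lambda_t=\lambda t^{-a}$ used on groups whose rollouts are all correct. With $M$ incorrect modes, every correct mode survives almost surely if and only if $a\le 1/(M+1)$. For $a<1$, a proper subset of $k$ modes can be the surviving set exactly when $k/(k+M)<a$. For $a\ge1$, a single mode survives almost surely. The same collapse occurs under the schedules recommended for G²RPO when they are evaluated on the sampled group, however large their gain. When the gain decays, the last iterate converges in probability to the uniform distribution on the survivors. In every regime the error probability is $t^{-1+o(1)}$.

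## 1. Introduction

Reinforcement learning with verifiable rewards (RLVR), usually run with GRPO (Shao et al., 2024), tends to concentrate a policy on one way of solving each problem. Rad et al. (2026a) trace this to a collision field on the simplex of correct modes and propose G²RPO to reverse it. Their main guarantee (their Equation 5, Proposition D.3 and Corollary E.3) says that a normalized gain above one makes the correct modes uniform while the incorrect mass vanishes.

That guarantee concerns an ODE in which the bonus of a mode grows without bound as the mode becomes rare. A sampled group behaves differently. Its bonus is bounded, and a rare mode is usually absent from it. Finite-sample effects are therefore strongest where collapse takes place.

We ask: *When does sampled G²RPO keep every correct mode, and what survives when it does not?*

We retain the setting of Rad et al.: one prompt, finitely many modes, softmax logits, an exact binary verifier and no KL term. We take no mean-field or small-step limit.

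**Contributions.**

- **A guarantee for the sampled algorithm.** Three rollouts and any positive constant gain keep all correct modes almost surely. The algorithm need not know how many modes there are.
- **A complete phase diagram.** For every power-law gain, including the critical exponents, we determine exactly which sets of modes survive with positive probability.
- **A failure of the mean-field criterion.** A normalized gain above one on mixed groups is neither necessary nor sufficient for diversity.
- **The accuracy cost of diversity.** We obtain the exact decay exponents of the error and of the lost modes. Keeping every mode multiplies the asymptotic number of incorrect rollouts by at most an explicit constant.

## 2. Related Work

**Collapse among Correct Modes.** Winner-take-all behavior is established for gradient flows or expected updates by Rad et al. (2026a,b), Sinha et al. (2026) and Lochab et al. (2026). d'Aliberti et al. (2026) observe that bounded advantages give a rare mode an expected signal of order at most its probability. They obtain a probability floor by adding replay, in an idealized fixed-buffer analysis. We determine when the on-policy signal alone suffices.

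**Diversity-Aware Advantages.** Sinha et al. (2026) study a flow with exact inverse-probability rewards. Lochab et al. (2026) show that the uniform correct policy uniquely maximizes their UCPO objective. Gao et al. (2026) compute finite-group expected updates for group-dependent rewards and show that symmetric bonuses cancel in groups of two. Wan et al. (2026) note that a diversity bonus can keep the signal nonzero on all-correct groups. These results describe objectives, expected dynamics or single steps. Ours describes the long-run sample paths.

**Reinforced Processes.** Mei et al. (2024) prove convergence of gradient bandits at arbitrary step sizes when rewards have no ties. Our argument for $a\ge1$ adapts the classical monopoly argument for strong reinforcement (see Davis, 1990). Costa and Jordan (2020) find an intermediate phase in a different nonlinear urn. We also borrow two general ideas: testing persistence through the growth of a rare type (Schreiber et al., 2011), and using noise to exclude unstable behavior (Pemantle, 1990).

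## 3. G²RPO as a Stochastic Process Over Reasoning Modes

There are $K\ge2$ good modes, indexed by $[K]$, and $M\ge1$ bad modes. The policy is $\pi_t=\mathrm{softmax}(\theta_t)$, with $\theta_1\in\mathbb R^{K+M}$ arbitrary. Following Rad et al. (2026a), write $\pi_t=((1-p_t)y_t,\;p_tz_t)$. Here $p_t$ is the bad mass, and $y_t,z_t$ are the distributions within the two blocks.

**The Sampled Update.** Fix $G\ge3$ and $\eta>0$. At step $t$, draw $I_1,\dots,I_G$ independently from $\pi_t$ and set
$$\theta_{t+1}=\theta_t+\frac{\eta}{G}\sum_{g=1}^G A_g\,(e_{I_g}-\pi_t).\tag{1}$$
Let $n_j$ count the rollouts in good mode $j$, and put $n=\sum_j n_j$ and $m=G-n$. Let $\hat K$ be the number of good modes present. The advantages depend on the type of the group.

- **All-wrong group.** All advantages are zero.
- **All-correct group.** A rollout in mode $j$ receives the G²RPO bonus
$$A_g=\lambda_t\Big(\frac{G}{\hat K n_j}-1\Big),\qquad \lambda_t=\lambda t^{-a},\quad\lambda>0,\ a\ge0.\tag{2}$$
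We write $a=\infty$ for $\lambda_t\equiv0$.
- **Mixed group.** A correct rollout receives $\sqrt{m/n}+\omega_g$, and an incorrect one receives $-\sqrt{n/m}-\nu$. The bonuses $\omega_g$ sum to zero. The offset $\nu$ is nonnegative and vanishes when $\hat K=1$. Both are bounded by a constant, and may otherwise depend arbitrarily on the group and the history.

**Rules Covered.** Put $\hat p=m/G$, and let $\hat y,\hat z$ be the empirical block distributions. Algorithm 1 of Rad et al. (2026a), with any bounded gain $\mu\ge0$ on mixed groups, uses
$$\omega_g=\mu\Big(\frac1{\hat K\hat y_{I_g}}-1\Big),\qquad \nu=0\quad\text{or}\quad\nu=\mu\,\frac{\|\hat y\|_2^2-1/\hat K}{\hat p\,(\|\hat y\|_2^2+\|\hat z\|_2^2)}.$$
The second choice of $\nu$ is their neutralizer. Plain GRPO has $\omega=\nu=0$ and $a=\infty$.

## 4. Which Modes Survive: A Sharp Phase Diagram

Define the random set of **survivors** by
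$$S=\{j\in[K]:\ \limsup_t y_{t,j}>0\}.$$
Let $W_T$ be the number of incorrect rollouts before step $T$, and put $h=\eta\sqrt{G-1}/G$.

**Theorem 4.1** (Survival, uniformity and accuracy). *Every process in Section 3 has the following properties.*

1. ***Survival.*** *Let $A\subseteq[K]$ be nonempty. If $a<1$, then*
$$\Pr(S=A)>0\iff A=[K]\ \text{ or }\ \frac{|A|}{|A|+M}<a.$$
*If $1\le a\le\infty$, then $\Pr(S=A)>0$ if and only if $|A|=1$.*

2. ***Uniformity.*** *If $a>0$, there is a deterministic $\delta_1>0$ such that almost surely $\liminf_t y_{t,j}\ge\delta_1$ for all $j\in S$. Moreover, $y_t\to\mathrm{Unif}(S)$ in probability, and on $\{S=[K]\}$ the distance is $O_P(t^{-a/2})$. If $a=0$, then almost surely $\min_j y_{t,j}=t^{-o(1)}$, and*
$$\limsup_t\ \mathbb E\|y_t-\mathrm{Unif}([K])\|_2^2\le C_{K,G}\,\eta\lambda .$$

3. ***Accuracy.*** *Almost surely, with $k=|S|$,*
$$p_t=t^{-1+o(1)},\qquad y_{t,j}=t^{-M/(k+M)+o(1)}\quad(j\notin S),$$
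$$W_T\le(1+o(1))\,\frac{kM}{(k+M)h}\,\log T.$$
*The last bound is an asymptotic equality if the offsets $\nu$ tend to zero.*

The first part gives three phases.

| Decay exponent | Surviving set |
|---|---|
| $0\le a\le \frac1{M+1}$ | All $K$ modes, almost surely |
| $\frac1{M+1}<a<1$ | All $K$ modes, or any nonempty set of fewer than $\frac{aM}{1-a}$ modes; each has positive probability |
| $1\le a\le\infty$ | One mode, almost surely |

**Why This Threshold?** The following is a heuristic; the proofs are in Appendices A–F. The sum of all logits is conserved. If $k$ survivors each gain $u$, each bad logit loses about $ku/M$. An error of order $1/t$ then forces $e^{u}\approx t^{M/(k+M)}$. A mode left behind appears with probability of order $e^{-u}$, and gains order $\lambda_t$ when it does. It can remain behind only if $\sum_t t^{-a-M/(k+M)}<\infty$.

**Consequence for the Recommended Schedules.** Both schedules of Rad et al. (2026a, Appendix E.6) contain the factor $\lambda_0\sqrt{p/(1-p)}$. Their Listing 1 evaluates it at $\hat p$, so the gain is zero on all-correct groups.

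**Corollary 4.2** (Mixed-group bonuses do not suffice). *With either schedule evaluated on the sampled group, $y_t$ converges almost surely to a vertex. This holds for every $\lambda_0$, with or without the neutralizer. If the gain on all-correct groups is changed to any positive constant, all $K$ modes survive almost surely.*

*Proof.* Apply Theorem 4.1 with $a=\infty$ and with $a=0$. □

The practical note in their Section 4 does call for a bonus when $\hat p=0$. The corollary shows that a positive gain there is essential. The collapse statement also covers UCPO's sampled rule in this model, since that rule only redistributes GRPO's positive advantage.

**The Cost in Accuracy.** Plain GRPO has $k=1$ and $\nu=0$. By part 3, keeping all modes at the same step size multiplies $W_T$ asymptotically by at most $K(M+1)/(K+M)$. The exponent of $p_t$ does not change.

**Sharpness.** The condition $G\ge3$ is needed. For $G=2$ the bonus (2) is identically zero, and the collapse proof for $a=\infty$ still applies.

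Convergence in part 2 cannot be almost sure when $|S|\ge2$. There are infinitely many mixed groups, and each has conditional probability at least $K^{-G}$ of containing no good mode except the current leader. Hence a log-ratio between survivors jumps by at least $h$ infinitely often.

## 5. Conclusion and Limitations

The diversity guarantee of G²RPO extends to finite groups and arbitrary step sizes, under a condition different from the mean-field one. The bonus must act on all-correct groups, and a power-law gain must decay no faster than $t^{-1/(M+1)}$.

**Model Scope.** We assume exact mode labels and one logit per mode. Shared parameters, PPO clipping, adaptive optimizers and clustering errors are not covered.

**Time Horizon.** The results are asymptotic. Only $\Theta(\log T)$ of the first $T$ groups are mixed, so collapse can be very slow. Corollary 4.2 does not conflict with diversity gains observed over a few hundred steps.

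## Impact Statement

This work is theoretical. It may inform the choice of diversity schedules in RLVR, but its conclusions have not been tested on language models.

## A. Rare Modes Under the Sampled Bonus

**Overview.** Appendix A controls a mode while it is rare, and Appendix B controls the arrival of mixed groups. Appendices C and D prove parts 1 and 2 of Theorem 4.1 for $a<1$. Appendix E treats $a\ge1$, and Appendix F proves part 3.

### A.1. Notation and one-step identities

The update preserves the sum of the logits, which we normalize to zero. With $j$ ranging over good modes and $b$ over bad modes, put
$$\gamma_t=\eta\lambda_t,\qquad U_t=\sum_j\theta_{t,j},\qquad u_t=\max_j\theta_{t,j},$$
$$Z_t=\sum_je^{\theta_{t,j}},\qquad Z_t^-=\sum_be^{\theta_{t,b}},\qquad \rho_t=\frac{Z_t^-}{Z_t}=\frac{p_t}{1-p_t}.$$
Let $N_t$ count the mixed groups before step $t$, and let $T_n$ be the step of the $n$-th one, with $T_0=0$. Write $\mathbb E_t,\Pr_t$ for conditioning on the history before step $t$. The conditional probability $q_t$ of a mixed group satisfies $p_t(1-p_t)\le q_t\le Gp_t$. Put $H_t=\sum_{r<t}q_r$.

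Constants $c,C>0$ are deterministic and may change between lines. Pathwise statements using $O(\cdot)$ or $\asymp$ may have random constants. Fix $B$ bounding the change of any logit in one step. From (1) we have:

**(F1)** An all-correct group leaves $U$ and the bad logits unchanged. It gives $\Delta\theta_j=\gamma_t\xi_j$, where $\xi_j=\mathbf 1\{n_j>0\}/\hat K-n_j/G\in[-1,1]$.

**(F2)** A mixed group gives $\Delta U=\frac\eta G(\sqrt{nm}+m\nu(1-p_t))\ge h$. The logit of an absent mode $i$ gains $\frac\eta Gm\nu\pi_{t,i}\ge0$. If $\hat K=1$, the good mode present gains at least $h$, the other good logits are unchanged, and no bad logit rises.

**(F3)** All-correct groups contribute at most $G\gamma_ty_{t,j}$ to $\mathbb E_t|\Delta\theta_{t,j}|$. Mixed groups contribute at most $Cp_ty_{t,j}$.

We use two standard tools.

**(T1)** Suppose $0\le X_t\le C$ and $X_t$ is determined by the end of step $t$. Almost surely, $\sum X_t$ and $\sum\mathbb E_tX_t$ converge or diverge together. When they diverge, their partial sums have ratio tending to one (Freedman, 1973).

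**(T2)** For any event $F$ of the process, $\Pr_t(F)\to\mathbf 1_F$ almost surely (Lévy's zero–one law). Consequently $\Pr_t(\bigcup_{r\ge t}F_r)\to0$ on the event that only finitely many $F_r$ occur.

### A.2. Upward drift and excursion bounds

**Lemma A.1** (A rare mode is pushed up). *For each $\beta\ge1$ there are $\delta\in(0,1/K)$ and $c_\beta>0$, depending only on $\beta,K,G$, with the following property. For a group drawn from $y$, if $y_j\le\delta$ and $0\le v\le\beta$, then*
$$\mathbb Ee^{-v\xi_j}\le1-c_\beta vy_j.$$

*Proof.* We have $\xi_j\ge0$ unless $n_j\ge2$, which has probability at most $G^2y_j^2$. With probability at least $K^{1-G}y_j$, the group has one rollout of $j$ and $G-1$ of the most likely mode. In that case $\xi_j=1/2-1/G\ge1/6$. Hence
$$\mathbb Ee^{-v\xi_j}\le1-K^{1-G}(1-e^{-v/6})y_j+G^2(e^v-1)y_j^2.$$
On $[0,\beta]$, both $1-e^{-v/6}$ and $e^v-1$ are comparable to $v$. Take $\delta$ small. □

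Unless stated otherwise, $\beta=\max(1,\gamma_1)$. Let $\zeta_{r,j}$ equal $\Delta\theta_{r,j}$ if group $r$ is all-correct, and zero otherwise. Define
$$D_s=\max_j\sup_{t\ge s}\sum_{r=s}^{t-1}\mathbf 1\{y_{r,j}\le\delta\}\big(c_\beta\gamma_r(1-p_r)^Gy_{r,j}-\zeta_{r,j}\big).$$
If $a=\infty$, then $D_s=0$. Otherwise, Lemma A.1 with $v=\beta\gamma_r/\gamma_s$ shows that the exponential of $\beta/\gamma_s$ times the sum is a supermartingale. Ville's inequality gives
$$\Pr\nolimits_s(D_s>x)\le Ke^{-\beta x/\gamma_s}.\tag{3}$$
By Borel–Cantelli, almost surely for all large $s$,
$$D_s\le1\quad(a>0),\qquad D_s\le(2\gamma_1/\beta)\log s\quad(a=0).\tag{4}$$
For $s\le t$, put
$$x(s,t)=\gamma_1+B(N_t-N_s)+\max_{s\le r\le t}D_r.$$

**Lemma A.2** (Pathwise bounds). *There is $C_\beta\ge1$, depending only on $\beta,K,G$, such that the following hold with $R(x)=C_\beta e^{3Kx}$ whenever $x\ge x(s,t)$.*

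*(a) $u_t-u_s\le2Kx+K\log(1/\delta)$.*

*(b) If $y_{r,j}\le\delta$ and $p_r\le1/2$ for $s\le r<t$, then*
$$y_{t,j}\ge y_{s,j}/R(x),\qquad (t-s)\gamma_t\le R(x)/y_{s,j}^2.$$

*Proof.* (a) Replacing $s$ by a minimizer of $u$ on $[s,t]$, assume $u_r\ge u_s$ throughout. Fix a good mode $i$. Let $r$ be the last time in $[s,t]$ with $y_{r,i}>\delta$, or $r=s$ if there is none. In both cases $\theta_{r,i}\ge\theta_{s,i}-\log(1/\delta)$.

From $r$ to $t$, each mixed step lowers $\theta_i$ by at most $B$. Step $r$, if all-correct, lowers it by at most $\gamma_1$. The later all-correct steps together lower it by at most $D_{r+1}$. So every good logit has increment at least $-x-\log(1/\delta)$ over $[s,t]$. These increments sum to $U_t-U_s\le Kx$, so each is at most $2Kx+K\log(1/\delta)$.

(b) For $r\in[s,t]$ we have $\theta_{r,j}\ge\theta_{s,j}-x$. By (a),
$$y_{r,j}\ge K^{-1}e^{\theta_{r,j}-u_r}\ge K^{-1}\delta^Ke^{-(2K+1)x}y_{s,j}.$$
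The definition of $D_s$ and (a) also give
$$c_\beta2^{-G}\sum_{r=s}^{t-1}\gamma_ry_{r,j}\le\theta_{t,j}-\theta_{s,j}+x\le(2K+1)x+K\log\frac1\delta+\log\frac1{y_{s,j}}\le\frac{Ce^x}{y_{s,j}}.$$
Combine the two displays and use $2K+2\le3K$. □

## B. The Bad Block and the Two Time Scales

Put $v_{t,b}=\theta_{t,b}+U_t/M$, so that $\sum_bv_{t,b}=0$. Let $Q_t=\sum_be^{-v_{t,b}}$, which changes only at mixed groups. Let $Q^{(n)}$ be its value after $n$ mixed groups, or zero if fewer occur.

**Lemma B.1** (The bad block stays balanced). *We have $\mathbb EQ^{(n)}\le Q_1+C$ for all $n$, and*
$$e^{-U_t/M}\le Z_t^-\le Q_t^Me^{-U_t/M},\qquad K^{-1}e^{-u_t-U_t/M}\le\rho_t\le Q_t^Me^{-u_t-U_t/M}.\tag{5}$$

*Proof.* By AM–GM, both $Q$ and $\sum_be^{v_b}$ are at least $M$. Each $v_b$ is at least $-\log Q$, hence at most $(M-1)\log Q$. This gives (5).

At a mixed group, $v_b$ rises by at least $h/M$ if $b$ is absent, and falls by at most $B$ if $b$ is present. Given that the group is mixed, $b$ is present with probability at most $Gz_b$. Also $z_be^{-v_b}=1/\sum_{b'}e^{v_{b'}}\le1/M$. Therefore $\mathbb EQ^{(n+1)}\le e^{-h/M}\mathbb EQ^{(n)}+Ge^B$. □

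**Lemma B.2** (A logarithmic clock). *Almost surely, $p_t\to0$, $q_t\asymp p_t\asymp\rho_t$, $N_t\sim H_t\asymp\log t$ and $Q_t=t^{o(1)}$.*

*Proof.* Markov's inequality and Borel–Cantelli give $Q_t=O((1+N_t)^2)$. Since $u_t\ge U_t/K$ and $U_t\ge U_1+hN_t$, (5) gives $\rho_t=O(e^{-cN_t})$. In particular $\rho_t$ is bounded, so $q_t\asymp p_t\asymp\rho_t$.

Lemma A.2(a) and (4) give $u_t\le CN_t+o(\log t)$. For $a=0$ this follows by letting $\beta\to\infty$ through the integers. By (5),
$$H_t\ge t^{1-o(1)}e^{-CN_t}.$$
By (T1), $N_t$ cannot stay bounded, and so $N_t\sim H_t$. The display then gives $\liminf N_t/\log t>0$. Finally $q_t=O(e^{-cH_t/2})$, so $e^{cH_t/2}$ has bounded increments and $H_t=O(\log t)$. □

For $a<1$, put $\kappa=(1-a)/(2K)$. Call step $t$ **calm** if $p_t\le\gamma_tt^{-\kappa}$.

A recovering mode takes logit mass from the leaders and can raise $p_t$ substantially. The next lemma shows that mixed groups nevertheless stay rare on the time scale $1/\gamma_t$ of the bonus.

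**Lemma B.3** (Separation of time scales). *If $a<1$, then almost surely every large step is calm.*

*Proof.* Call $j$ dormant at time $r$ if $(\gamma_r+p_r)y_{r,j}\le p_r(1+N_r)^{-2}$. Since $\sum_r q_r(1+H_r)^{-2}<\infty$, Lemma B.2, (F3) and (T1) give
$$\sum_r\sum_j|\Delta\theta_{r,j}|\,\mathbf 1\{j\text{ dormant at }r\}<\infty.\tag{6}$$
Fix a sample path and a large $t$. For $r\in[t/2,t]$ define
$$\ell_{r,j}=\theta_{r,j}+U_r/M-(a-\kappa/2)\log t,\qquad\Psi_r=\sum_j\max(\ell_{r,j},0).$$
Since $H_t=O(\log t)$, some $s\in[t/2,t]$ has $\rho_s\le t^{-1+o(1)}$. By (5), $\Psi_s\ge(1-a)\log t+1$.

Suppose $\Psi_r\ge(1-a)\log t$, so that $\max_i\ell_{r,i}\ge2\kappa\log t$. Any $j$ with $\ell_{r,j}\le0$ then satisfies
$$y_{r,j}\le t^{-2\kappa},\qquad y_{r,j}/\rho_r=e^{\theta_{r,j}}/Z_r^-\le t^{a-\kappa/2}.$$
Since $N_r=O(\log t)$, such a mode is dormant. Because $\Delta U_r\ge0$,
$$\Psi_{r+1}\ge\sum_{j:\ell_{r,j}>0}\ell_{r+1,j}\ge\Psi_r-\sum_{j:\ell_{r,j}\le0}|\Delta\theta_{r,j}|.$$
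For large $t$, the tail of (6) from $t/2$ onward is below one. Induction from $s$ gives $\Psi_t\ge(1-a)\log t$. Hence $u_t+U_t/M\ge(a+3\kappa/2)\log t$, and (5) gives $p_t\le t^{-a-3\kappa/2+o(1)}$. □

## C. The Surviving Set When $a<1$

### C.1. Survivors do not fall far behind

Put $w_s=\lceil s^{\kappa/2}/\gamma_s\rceil$, which is $o(s)$. A union bound gives, for fixed $n$,
$$\Pr\nolimits_s\big([s,s+w_s]\text{ has at least }n\text{ calm steps with mixed groups}\big)\le C_ns^{-n\kappa/2}.\tag{7}$$
This is summable for $n_*=\lceil4/\kappa\rceil$. Put $x_*=\gamma_1+Bn_*+1$.

**Lemma C.1** (Dichotomy). *Almost surely, each $j\notin S$ has $y_{t,j}<t^{-\kappa/8}$ for large $t$. If $a>0$, each $j\in S$ has $y_{t,j}\ge\delta_1:=\delta e^{-2B}/R(x_*)$ for large $t$. If $a=0$, each $j\in S$ has $y_{t,j}=t^{-o(1)}$.*

*Proof.* By (4), (7) and Lemma B.3, eventually $R(x(s,s+w_s))\le R_s$, where
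$$R_s=R(x_*)\quad(a>0),\qquad R_s=Cs^{6K\gamma_1/\beta}\quad(a=0).$$
For $a=0$, take any $\beta\ge1$ with $6K\gamma_1/\beta<\kappa/4$.

For large $s$ we have $w_s\gamma_{s+w_s}\ge s^{\kappa/2}/2>R_ss^{\kappa/4}$. By Lemma A.2(b), a mode with $y_{s,j}\ge s^{-\kappa/8}$ must exceed $\delta$ within $w_s$ steps.

Each later excursion into $(0,\delta]$ starts at some time $s'$, at a level of at least $\delta e^{-2B}$. It therefore ends within $w_{s'}$ steps, and during it $y_j\ge\delta e^{-2B}/R_{s'}$. So either $y_{t,j}<t^{-\kappa/8}$ eventually, or $j\in S$ and $y_{t,j}\ge\delta e^{-2B}/R_t$ eventually. For $a=0$, let $\beta\to\infty$. □

### C.2. The necessary condition

**Proposition C.2.** *Almost surely, if $k=|S|<K$, then $k/(k+M)<a$.*

*Proof.* At a large calm step with $y_{t,j}\le\delta$, Lemma A.1 and (F3) give
$$\mathbb E_te^{-\Delta\theta_{t,j}}\le1-c_\beta2^{-G}\gamma_ty_{t,j}+Cp_ty_{t,j}\le1-c\gamma_ty_{t,j}.$$
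Multiplying by $e^{-\theta_{t,j}}$ yields
$$\mathbb E_te^{-\theta_{t+1,j}}\le e^{-\theta_{t,j}}-c\gamma_t/Z_t.\tag{8}$$
Start at any large deterministic time $s$, and stop when either hypothesis fails. Then $e^{-\theta_{t,j}}+c\sum_{s\le r<t}\gamma_r/Z_r$ is a nonnegative supermartingale. On $\{j\notin S\}$, one of these countably many processes is never stopped. Hence, on that event,
$$\inf_t\theta_{t,j}>-\infty,\qquad\sum_t\gamma_t/Z_t<\infty.\tag{9}$$

If $a=0$, then $p_t\le Z_t^-/Z_t$ and $Z_t^-\to0$ make $\sum p_t$ finite. This contradicts Lemma B.2.

Now suppose $0<a\le k/(k+M)$, and work on $\{|S|=k<K\}$. Put $\alpha=1/k+1/M$. Lemma C.1 and (9) give $u_t\le U_t/k+O(1)$. By (5), there is a random $\sigma>0$ with $q_t\ge\sigma e^{-\alpha U_t}$ for all $t$. Define
$$\mathcal E_n=\sum_{T_{n-1}<t\le T_n}q_t,\qquad Y_n=\sum_{i\le n}e^{-\alpha h(n-i)}\mathcal E_i.$$
Each interval $(T_{n-1},T_n]$ contains exactly one mixed group. So $\mathbb E\mathcal E_n=1$ and $\mathbb EY_n\le C$.

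On that interval $U_t=U_{T_n}$, and $U_{T_{n+1}}\ge U_{T_n}+h$. Summing the interval lengths gives $\sigma T_n\le Y_ne^{\alpha U_{T_n}}$. By (5),
$$\frac{\gamma_{T_n}}{Z^-_{T_n}}\ge\gamma_1T_n^{-a}\,Q_{T_n}^{-M}\Big(\frac{\sigma T_n}{Y_n}\Big)^{k/(k+M)}.$$
Fatou's lemma gives $\liminf_n(Y_n+Q_{T_n})<\infty$. So for some rational $\varepsilon>0$, infinitely many mixed groups occur at steps with $\gamma_t\ge\varepsilon Z_t^-$. By (T1),
$$\infty=\sum_tq_t\mathbf 1\{\gamma_t\ge\varepsilon Z_t^-\}\le\frac G\varepsilon\sum_t\frac{\gamma_t}{Z_t}.$$
This contradicts (9). □

### C.3. Every permitted set occurs

For $a=0$, Proposition C.2 already gives $S=[K]$ almost surely.

**Proposition C.3.** *Let $0<a<1$ and $k=|A|\ge1$. If $k=K$ or $k/(k+M)<a$, then $\Pr(S=A)>0$.*

*Proof.* Put $\alpha=1/k+1/M$. Choose $\varepsilon>0$ with $1-2\varepsilon>a+\kappa$. If $k<K$, also require $\chi:=(1-\varepsilon)M/(k+M)>1-a$.

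*Steering.* Let $L$ be large. For each $j\in A$ and each bad mode $b$, prescribe $L$ groups with $G-1$ rollouts of $j$ and one of $b$. This gives $n_0=kML$ mixed groups. Then prescribe all-wrong groups at the remaining steps before $s=\lceil e^{\alpha hn_0}\rceil$.

This history has positive probability, and we condition on it. At time $s$ we have $U_s=U_1+hn_0$, $Q_s=Q_1$, and $y_{s,j}\ge y_{1,j}$ for $j\in A$. The good logits outside $A$ have not moved. Constants below are independent of $L$.

Put $\delta_0=\min(\delta e^{-2B},\min_jy_{1,j})$. Let $V_t$ be the total variation of the good logits outside $A$ over $[s,t]$. Let $\tau$ be the first $t\ge s$ at which $V_t>1$ or $\min_{j\in A}y_{t,j}<\delta_0/R(x_*)$.

*A likely event.* Count $\mathcal E_{n_0+1}$ from time $s$. By Markov's inequality, Lemma B.1 restarted at $s$, (3) and (7), the following hold together with probability tending to one as $L\to\infty$:

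- $Q_{T_n}\le n^2$ and $\mathcal E_n\le n^2$ for all $n>n_0$;
- $D_t\le1$ for all $t\ge s$;
- every window $[t,t+w_t]$ with $t\ge s$ has fewer than $n_*$ calm steps with mixed groups.

Work on this event. Let $s\le t<\tau$ and $n=N_t+1$. Then $|u_t-U_t/k|\le C$, so
$$ce^{-\alpha U_t}\le\rho_t\le Cn^{2M}e^{-\alpha U_t}.$$
Since $U_t\ge U_1+h(n-1)$ and $n>n_0$, the right side is at most one for large $L$. Thus $q_t\ge ce^{-\alpha U_t}$. As $U$ is nondecreasing,
$$c(t-s+1)e^{-\alpha U_t}\le\sum_{r=s}^tq_r\le n^3.$$
Also $s\le Ce^{\alpha U_t}$, so $t\le Cn^3e^{\alpha U_t}$. For large $L$ this gives $e^{\alpha U_t}\ge t^{1-\varepsilon}$ and $p_t\le t^{-1+2\varepsilon}$. Consequently,
$$\text{step }t\text{ is calm, and }y_{t,j}\le Ct^{-\chi}\text{ for all }j\notin A.\tag{10}$$

*No exit.* If $k<K$, consider the total variation of the good logits outside $A$ over all steps $t\ge s$ that satisfy (10). By (F3), its mean is at most $C\sum_{t\ge s}t^{-a-\chi}$, which tends to zero. We may therefore also assume that it is at most one. If $k=K$, it is zero.

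Suppose $\tau<\infty$. Then $V_\tau\le1$, so some $j\in A$ has $y_{\tau,j}<\delta_0/R(x_*)$. Let $r\ge s$ be the least time such that $y_j\le\delta$ throughout $[r,\tau]$. Then $y_{r,j}\ge\delta_0$ and $x(r,\min(\tau,r+w_r))\le x_*$.

For large $L$, the second bound of Lemma A.2(b) forces $\tau<r+w_r$. The first then gives $y_{\tau,j}\ge\delta_0/R(x_*)$, a contradiction. So $\tau=\infty$, and (10) gives $S=A$. □

### C.4. Lost modes barely move

**Lemma C.4.** *If $0<a<1$, then almost surely $\theta_{t,j}=o(\log t)$ for every $j\notin S$.*

*Proof.* Fix $\varepsilon>0$. Suppose that at a large time $s$,
$$\gamma_sy_{s,j}\ge\varepsilon(\rho_s+1/s).\tag{11}$$
Let $\tau$ be the first $t\ge s$ with $y_{t,j}>\delta$. We show that $\Pr_s(\tau<\infty)\ge c_\varepsilon>0$.

Let $\widetilde{\Pr}$ be the law under which every group from step $s$ onward is drawn from $y_t$. The estimates (3), (8) and Lemma A.2(a) hold for this process, with $p_t$ replaced by zero. With $\widetilde{\Pr}$-probability at least $1/2$, they give both
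$$\sup_{t\ge s}Z_t\le CZ_s,\qquad\sum_{s\le t<\tau}\gamma_t/Z_t\le Ce^{-\theta_{s,j}}.$$
On this event, $\sum_{s\le t<\tau}\gamma_t\le C/y_{s,j}\le Cs\gamma_s/\varepsilon$. Since $a<1$, it follows that $\tau\le C_\varepsilon s$. Hence
$$\sum_{s\le t<\tau}\frac{Z_s^-}{Z_t}\le C_\varepsilon\frac{Z_s^-e^{-\theta_{s,j}}}{\gamma_s}=C_\varepsilon\frac{\rho_s}{\gamma_sy_{s,j}}\le C'_\varepsilon.$$
The true probability of such a path up to $\tau$ is its $\widetilde{\Pr}$-probability times
$$\prod_{s\le t<\tau}(1+Z_s^-/Z_t)^{-G}\ge e^{-GC'_\varepsilon}.$$
This proves the claimed lower bound.

By (T2), (11) holds only finitely often on $\{j\notin S\}$. Since $\varepsilon$ is arbitrary, Lemma B.2 gives $\sum_{r<t}\gamma_ry_{r,j}=o(\log t)$ on that event. Conclude using Lemma B.3, (F3) and (T1). □

## D. Convergence to Uniform on the Survivors

**Lemma D.1** (Finite-group anti-collision). *For a group drawn from $y$, we have $\mathbb E\xi_j=\sum_iJ_{ij}$, where $J_{ij}=-J_{ji}$ and $|J_{ij}|\le G\min(y_i,y_j)$. If $y_i\ge y_j$, then*
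$$J_{ij}\ge\tfrac{G-2}2\,y_iy_j\,(y_i^{G-2}-y_j^{G-2}).$$

*Proof.* Write
$$\xi_j=\sum_i\frac{(n_i-n_j)\mathbf 1\{n_in_j>0\}}{G\hat K},$$
and let $J_{ij}$ be the mean of the $i$-th term. Antisymmetry and the upper bound are immediate.

Pair each group having $n_i>n_j\ge1$ with the group obtained by exchanging $i$ and $j$. The exchange preserves $\hat K$, so each pair contributes a nonnegative amount when $y_i\ge y_j$. The $G$ pairs with $(n_i,n_j)=(G-1,1)$ give the lower bound. □

**Local contraction.** Fix $A$ and $\delta'>0$. Let $\Phi=\sum_{j\in A}(\theta_j-\bar\theta_A)^2$, where $\bar\theta_A$ is the mean logit on $A$. Consider the region
$$\min_{j\in A}y_j\ge\delta',\qquad\sum_{j\notin A}y_j\le\varepsilon,\qquad p\le1/2.\tag{12}$$
Here $\Phi\le C$ and $\|y-\mathrm{Unif}(A)\|_2^2\le C(\Phi+\varepsilon)$. Lemma D.1 gives $J_{ij}(\theta_i-\theta_j)\ge c(\theta_i-\theta_j)^2$ for $i,j\in A$. So, given an all-correct group, the mean of $\Delta\Phi$ is at most
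$$-2\gamma_t\sum_{\substack{i,j\in A\\ i<j}}J_{ij}(\theta_i-\theta_j)+C\gamma_t(\varepsilon+\gamma_t)\le-c\gamma_t\Phi+C\gamma_t(\varepsilon+\gamma_t).$$
Such a group has probability at least $2^{-G}$, and an all-wrong group changes nothing.

Let $\mathcal G_{s,t}$ be the event that (12) holds throughout $[s,t]$ and no group in $[s,t)$ is mixed. Iterating the bound gives, for small $\gamma_s$,
$$\mathbb E\big[\|y_t-\mathrm{Unif}(A)\|_2^2;\ \mathcal G_{s,t}\big]\le Ce^{-c(t-s)\gamma_t}+C(\gamma_s+\varepsilon).\tag{13}$$
The constants depend only on $K,G,\delta'$.

**Proof of part 2 for $0<a<1$.** Lemma C.1 supplies the floor $\delta_1$. Let $s$ be least with $s+w_s\ge t$. Then $s/t\to1$, and $(t-s)\gamma_t\ge t^{\kappa/2}/2$ for large $t$.

Take $\delta'=\delta_1$ and $\varepsilon=Ks^{-\kappa/8}$, or $\varepsilon=0$ if $A=[K]$. Lemmas B.3 and C.1, together with (7) for $n=1$, give $\Pr(\{S=A\}\setminus\mathcal G_{s,t})\to0$. Both convergence claims follow from (13). □

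**Proof of part 2 for $a=0$.** We have $S=[K]$, so Lemma C.1 gives the pathwise claim. Write $\gamma=\eta\lambda$. It suffices to treat $\gamma$ below a constant depending on $K,G$, since otherwise the bound is trivial. Then $\beta=1$ is admissible in the proof of Lemma C.1.

For integers $x\ge2$, put $L_x=2e^4R(x)/(\delta^2\gamma)$. Let $\Omega_t$ be the event that, for every integer $x\ge2$, we have $D_r\le x-1$ at all steps $r\in[t-L_{x+1},t]$. By (3),
$$\Pr(\Omega_t^c)\le\sum_{x\ge2}K(L_{x+1}+1)e^{-(x-1)/\gamma}\le C\gamma^3.$$

Suppose $y_{t,j}\le\delta$, and let $s$ be the start of this excursion. Outside an event of probability $o(1)$, we have $t-s\le w_t$ by the proof of Lemma C.1. Likewise, every step in $[t-w_t-1,t]$ is calm and has no mixed group, by Lemma B.3 and a union bound. Thus $y_{s,j}\ge\delta e^{-2}$.

On $\Omega_t$, the case $L_x\le t-s<L_{x+1}$ would give $x(s,t)\le x$ and contradict Lemma A.2(b). Hence $t-s<L_2$, and $y_{t,j}\ge\delta':=\delta e^{-2}/R(2)$. We have shown that
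$$\limsup_t\Pr\big(\min_jy_{t,j}<\delta'\big)\le C\gamma^3.$$
Apply (13) with $A=[K]$ and $\varepsilon=0$ to the window $[t-\lceil\gamma^{-2}\rceil,t]$. A union bound over this window gives $\limsup_t\Pr(\mathcal G^c)\le C\gamma$. The mean squared distance therefore has limit superior at most $Ce^{-c/\gamma}+C\gamma\le C'\gamma$. All these constants depend only on $K,G$. □

## E. Winner-Take-All When $a\ge1$

**Proposition E.1.** *Let $1\le a\le\infty$. Almost surely, one good logit tends to $+\infty$ and the other good logits converge. Each good mode wins with positive probability.*

*Proof.* Let $F_j$ be the event that all good logits other than $\theta_j$ converge. On $F_j$ we have $\theta_j\to\infty$, because $U_t\to\infty$. We claim that for each $\varepsilon>0$ and all large $s$,
$$\varepsilon/s\le\rho_s\le1\ \text{ and }\ y_{s,j}\ge1/K\quad\Longrightarrow\quad\Pr\nolimits_s(F_j)\ge c_\varepsilon>0.\tag{14}$$

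Call a mixed group *clean* if $j$ is its only good mode. Let $V_t$ be the sum of $\|\Delta\theta_r\|_\infty$ over all-correct steps in $[s,t)$. Suppose $V_t\le2$ and there have been $n$ mixed groups since $s$, all clean. Then (F2) gives
$$\frac{1-y_{t,j}}{y_{t,j}}\le Ke^{4-nh},\qquad\frac{\varepsilon e^{-2-2Bn}}s\le\rho_t\le e^2,\qquad q_t\ge\frac{ce^{-2Bn}}s.\tag{15}$$
Here constants may depend on $\varepsilon$. Under (15), a mixed group is clean with probability at least $y_{t,j}^G\ge c$. It is unclean with probability at most $Ce^{-nh}$.

Put $s'=s+\lfloor s/(1+\gamma_1)\rfloor$. Since $\gamma_t\le\gamma_1/t$, we always have $V_{s'}\le1$. Fix $n_0$, and allow $\lfloor(s'-s)/n_0\rfloor$ steps for each of the first $n_0$ mixed groups. By (15), they are all clean and arrive before $s'$ with a probability bounded below, uniformly in large $s$.

From then on, stop at the first unclean mixed group or when $V_t>2$. After $n$ mixed groups, let $w$ be the wait until the next one or until stopping. By (15), $\mathbb Ew\le Cse^{2Bn}$. The sum of $\gamma_t$ over this wait is at most $\gamma_1(1+\log(1+w/s))$. By Jensen's inequality, its mean is at most $C(1+n)$.

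An all-correct group moves nothing unless it contains a mode other than $j$. So the expected increase of $V$ during the wait is at most $C(1+n)e^{-nh}$. The probability of ever stopping is thus at most
$$C\sum_{n\ge n_0}(1+n)e^{-nh},$$
with $C$ independent of $n_0$. Choose $n_0$ to make this at most $1/2$. If we never stop, $F_j$ holds. This proves (14).

Lemma B.2 gives $\rho_t\to0$ and $\limsup_t t\rho_t>0$. Almost surely, then, the hypothesis of (14) holds infinitely often for some $j$ and some rational $\varepsilon>0$. By (T2), $\Pr(\bigcup_jF_j)=1$.

Finally, fix $j$. Finitely many prescribed clean groups make $j$ the leader and make $\rho\le1$. Prescribed all-wrong groups then advance time until $s$ is large and $\rho_s\ge1/s$. Now (14) gives $\Pr(F_j)>0$. □

This completes parts 1 and 2 of Theorem 4.1.

## F. Accuracy and Decay Exponents

**Proof of part 3.** Put $k=|S|$ and $\alpha=1/k+1/M$. By Lemmas C.1 and C.4 and Propositions C.2 and E.1, every survivor has logit $u_t-o(\log t)$. Every other good mode has logit $o(\log t)$. Hence $u_t=U_t/k+o(\log t)$, and (5) gives
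$$q_t\asymp p_t=e^{-\alpha U_t}\,t^{o(1)}.\tag{16}$$

Since $H_t=O(\log t)$, some $r\in[t/2,t]$ has $q_r\le t^{-1+o(1)}$. As $U$ is nondecreasing, $\alpha U_t\ge(1-o(1))\log t$.

For the reverse bound, let $s$ be the last time with $H_s\le H_t-1$. Then $1\le H_t-H_s\le2$, so some $r\in[s,t)$ has $q_r\ge1/t$. Also $N_t-N_s=o(\log t)$, because $N_t\sim H_t$. Therefore
$$\alpha U_t=\alpha U_r+o(\log t)\le(1+o(1))\log t.$$
So $\alpha U_t\sim\log t$. By (16), $p_t=t^{-1+o(1)}$. For $j\notin S$,
$$y_{t,j}=e^{-U_t/k}t^{o(1)}=t^{-M/(k+M)+o(1)}.$$

Since $\sum_tp_t^2<\infty$, (T1) shows that only finitely many groups contain two or more incorrect rollouts. Thus $W_T=N_T+O(1)$. By (F2), each late mixed group raises $U$ by $h+\eta\nu(1-p_t)/G$. It follows that
$$hW_T\le U_T+O(1)=(1+o(1))\,\frac{kM}{k+M}\log T,$$
with asymptotic equality when $\nu\to0$. □
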